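# Easy to Follow, Hard to Find: An Unconditional Acquisition Barrier for Sparse Subspace Tracking in Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse subspace trackers are meant to find and follow a moving subspace with memory linear in the dimension $n$. We show that finding it can be impossible in polynomial time even when following it is easy. Consider Gaussian data with white noise and a fixed signal-to-noise ratio, generated by an orthonormal basis with $k$-sparse columns that moves by at most $\delta\le 1/k$ per sample. Suppose that the rank is at most $k$ and that $k\le n^{1/12}$. For large $n$, we construct random paths on which every cold-started tracker with $mn$ bits stays almost orthogonal to a signal direction for $e^h$ samples, where $h=\lfloor (k^2\delta/2m^2)^{1/12}/\log^2 n\rfloor$, provided that $h\ge\log n$. The tracker may use unlimited computation, and no hardness conjecture is needed. Conversely, for rank one and $1/(k^2\log n)\le\delta\le c/(k\log n)$, a tracker of linear cost acquires the subspace within $\exp(O(k^2\delta\log^2n))$ samples and then follows it. Thus, for rank one, the largest drift that allows polynomial-time acquisition in near-linear memory is $k^{-2}$ up to logarithmic factors, whereas a warm start tolerates drift of nearly $k^{-1}$.

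**Index Terms**—Sparse subspace tracking, time-varying subspaces, high dimensions, memory lower bounds, acquisition time.

## I. INTRODUCTION

A subspace tracker has two tasks. It must *acquire* the signal subspace, initially and after every abrupt change, and it must *follow* the subspace as it drifts. In high dimensions it must do both without storing a covariance matrix or a long window of samples.

Le, Abed-Meraim, Trung and Hafiane [1] proposed the thresholded power method OPIT for this purpose. They point out that drift creates a high-dimension, low-sample-size problem even on an endless stream, because only recent samples describe the current subspace. Their convergence theorem, however, assumes a fixed subspace, an initial estimate close to it, and a sample size proportional to $n$. They leave the time-varying case open.

For a $k$-sparse direction drifting at speed $\delta$, about $1/\delta$ samples are relevant at any time. Since order $k\log n$ samples determine a fixed sparse direction, one may hope to track whenever $\delta\lesssim1/(k\log n)$. A tracker with little memory may fail on one window, but the stream keeps supplying new windows, and a single success could be enough. We determine when this hope is justified.

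**Contributions:** We work in the Gaussian model of [1], at a fixed signal-to-noise ratio.

1. Our main result, Theorem 2, applies to all trackers with bounded memory, for $r\le k\le n^{1/12}$. When $k^2\delta$ exceeds the squared number of bits per coordinate by a large enough polylogarithmic factor, acquisition takes a stretched-exponential number of samples.
2. Theorem 1 gives a rank-one tracker of linear cost. It follows the subspace for $\delta\le c/(k\log n)$ and acquires it in polynomial time for $\delta\le1/(k^2\log n)$.

For example, take rank one, $k=\lfloor n^a\rfloor$ with $0<a\le1/12$, memory $n^{1+o(1)}$, and $\delta=k^{-s}$. The number of samples needed to lock on is as follows.

| Drift | Cold start | Warm start |
|---|---|---|
| $s>2$ | polynomial | polynomial |
| $1<s<2$ | between $\exp(k^{(2-s)/12-o(1)})$ and $\exp(k^{2-s+o(1)})$ | $O(1/\delta)$ |

The window length $k^2$ is the conjectured computational threshold of sparse principal component analysis (PCA). To our knowledge, Theorem 2 is the first super-polynomial lower bound at this threshold that restricts nothing about the algorithm except its memory.

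**Paper Organization:** Section II reviews earlier work and Section III defines the problem. Section IV gives the tracker. Section V proves the lower bound from two lemmas, and Section VI concludes. The appendices contain the remaining proofs.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\theta$ is the largest principal angle, and $[N]=\{1,\dots,N\}$. Positive constants $c,C$ depend only on the signal-to-noise ratio.

## II. RELATED WORKS

Streaming sparse PCA has been analyzed for stationary data in [2]–[4]. Truncated power iteration is due to Yuan and Zhang [5], and a restarted version with a global guarantee appears in [6].

For a fixed $k$-sparse direction, the minimax sample size is of order $k\log(n/k)$ [7], while diagonal thresholding [8] uses order $k^2\log n$ samples. Evidence that this gap is inherent comes from the planted clique conjecture [9], [10] and from bounds for particular classes of algorithms [11], [12]. Ding, Kunisky, Wein and Bandeira [12] recover the direction from $L$ samples in time $\exp(\tilde O(k^2/L))$ by searching over small sets of coordinates, and give low-degree evidence that this is optimal. Our tracker spreads their search over the stream and combines it with the iteration of [5].

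Memory bounds for sparse estimation and correlation detection were developed in [13]–[15]. We borrow from this line the idea that a short message says little about a typical coordinate. For detection in the stationary spiked model, Garg, Hastings, Pabbaraju and Sharan [16] prove that memory times sample size is $\Omega(n^{0.99}/k)$ in one pass. This imposes no constraint at linear memory. Larger memory bounds for a sparse non-Gaussian testing problem appear in [17].

Exponential sample bounds under a memory constraint go back to Raz's theorem on parity learning [18]. No such bound can hold for our model without drift, since polynomially many samples and linear memory then suffice. The barrier proved here needs drift and limited memory together.

## III. PROBLEM FORMULATION

We normalize the noise variance to one and observe
$$x_t=\sigma A_tw_t+n_t,\qquad w_t\sim\mathcal N(0,I_r),\quad n_t\sim\mathcal N(0,I_n).\tag{1}$$
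All the Gaussian vectors are independent, and $\sigma>0$ is fixed. Let $\mathcal P(k,\delta)$ be the set of paths $(A_t)_{t\ge1}$ of $n\times r$ matrices with orthonormal $k$-sparse columns and $\|A_{t+1}-A_t\|\le\delta$. Supports may change with time. The class grows with $\delta$.

A *tracker with $M$ bits* has a state in $\{0,1\}^M$. Its new state and its orthonormal output $U_t\in\mathbb R^{n\times r}$ are arbitrary measurable functions of $t$, the old state, $x_t$ and a random seed. The seed is independent of the path and the data, determines the initial state, and is not charged to memory. The tracker knows all model parameters.

> **Acquisition Problem:** How many samples does a tracker with $M$ bits need before $\theta(A_t,U_t)$ is bounded away from $\pi/2$ for paths in $\mathcal P(k,\delta)$?

## IV. PROPOSED METHOD

Let $r=1$ and write $v_t$ for $A_t$. For a block of samples with sample covariance $\hat C$, let $\mathrm{Step}(u)$ be obtained by keeping the $k$ largest entries of $(\hat C-I)u$ in absolute value and normalizing. Whenever a zero vector is to be normalized, use $e_1$. For suitable constants $c_1,C_2$, set
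$$W=\lfloor c_1/\delta\rfloor,\qquad W_1=\lceil(k\log n/\delta^2)^{1/3}\rceil,\qquad q=\lceil C_2k^2\delta\log n\rceil .$$

**Algorithm 1.** Start from any $k$-sparse unit vector $u$. Repeat the following round of $2W$ samples.

1. Draw $q$ independent uniform elements of $\{\pm e_1,\dots,\pm e_n\}$, and let $g$ be their normalized sum.
2. Compute $\mathrm{Step}(u)$ and $\mathrm{Step}(g)$ on the first $W$ samples.
3. Replace $u$ by whichever of these two vectors $d$ has the larger $d^\top\hat Cd$ on the next $W$ samples.

In parallel, cut the stream into blocks of length $W_1$. On each, apply $\mathrm{Step}$ to the vector $u$ held at its start, and report the result throughout the next block.

**Complexity:** The product $\hat Cu$ is accumulated from the terms $x_t(x_t^\top u)$. The algorithm therefore uses $O(n)$ operations per sample and $O(n)$ words of $O(\log n)$ bits.

**Theorem 1.** *Let $r=1$ and $1/(k^2\log n)\le\delta\le c/(k\log n)$. For every path in $\mathcal P(k,\delta)$ and every $t\ge\exp(Ck^2\delta\log^2n)$, Algorithm 1 satisfies*
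$$\sin\theta(v_t,U_t)\le C(k\delta\log n)^{1/3}$$
*with probability at least $1-n^{-k}$. If initially $\langle u,v_1\rangle^2\ge3/4$, the same holds for every $t>W_1$.*

*Proof.* See Appendix D. ∎

## V. ACQUISITION ANALYSIS

We use the following assumptions.

**(A1)** $r\le k\le n^{1/12}$, and $n$ exceeds a constant depending only on $\sigma$.

**(A2)** The memory is $M=mn$ bits with $m\ge1$. The drift satisfies $\delta\le1/k$. The integer $h\ge\log n$ satisfies
$$k^2\delta\ge2m^2(h\log^2n)^{12}.$$

**Theorem 2.** *Under (1), (A1) and (A2), there is a distribution on $\mathcal P(k,\delta)$ under which every tracker with $M$ bits satisfies*
$$\mathbb P\Big(\cos\theta(A_t,U_t)>\frac{10h}{\sqrt k}\ \text{ for some }t\le e^h\Big)\le e^{-h}.$$

Since $h\le k^{1/12}$, the angle stays close to $\pi/2$.

The proof maintains two properties, each of which preserves the other. If the tracker knows little about the support, its state can retain little about the coefficients $w_t$. If it retains little about the coefficients, it learns about each support coordinate so slowly that the coordinate leaves the support before being identified.

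### A. The Hard Paths

Set
$$\lambda=h\log^2n,\quad K=2\lfloor k/2\rfloor,\quad N=\Big\lfloor\frac{n-k}K\Big\rfloor,\quad b=\Big\lfloor\frac{k}{m\lambda^6}\Big\rfloor,\quad \alpha=\sigma\sqrt{2/K}.$$
The assumptions give
$$N\ge\frac n{2k}\ge k^{10},\qquad b\ge\lambda^6,\qquad\alpha^2b\le\frac C{m\lambda^6},\qquad\frac\pi{2b^2}\le\delta .\tag{2}$$
A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $e^{-c\lambda}$. A sum of $n^{O(h)}$ negligible quantities is negligible.

Choose $K$ disjoint *bins* of $N$ coordinates, and call half of them even and half odd. Independently for $p=0,1,\dots$, pick a uniform coordinate in each bin of the parity of $p$. Let $a_p$ be the unit vector equal to $\sqrt{2/K}$ on these coordinates. *Phase $p$* consists of the times $t=pb^2+s$ with $s\in[b^2]$, during which
$$v_t=\cos\Big(\frac{\pi s}{2b^2}\Big)a_p+\sin\Big(\frac{\pi s}{2b^2}\Big)a_{p+1}.$$
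The first column of $A_t$ is $v_t$. The other columns are fixed coordinate vectors outside the bins. By (2), this path belongs to $\mathcal P(k,\delta)$.

The data outside the bins are independent of $v_t$ and of the data inside, so we include them in the seed. By conditioning on the seed, we may assume that the tracker is deterministic. As $\cos\theta(A_t,U_t)\le\|U_t^\top v_t\|$, it suffices to bound the latter.

### B. The Gain of a Block

Divide each phase into $b$ *blocks* of $b$ samples. Within a block, let $w\in\mathbb R^b$ collect the coefficients of $v_t$. Let the *row* $y_{j,a}\in\mathbb R^b$ collect the observations of coordinate $a$ in bin $j$. Write $Y_j$ for the rows in bin $j$, $Y_J$ for those in a set $J$ of bins, and $Y$ for all rows. Given the incoming state, the outgoing state $z$ and all outputs in the block are functions of $Y$.

Let $\gamma=\mathcal N(0,I_b)$. Under the *null law* $\mathbb P_0$, the vector $w$ and all rows are independent with law $\gamma$. Under the true law, one *planted* row $y_{j,i_j}$ in each bin is shifted by $D_jw$. Here $D_j$ is a known diagonal matrix with $\|D_j\|\le\alpha$. The likelihood ratio is $\prod_j\ell_j(w,y_{j,i_j})$, where
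$$\ell_j(w,y)=\exp\big(\langle D_jw,y\rangle-\|D_jw\|^2/2\big).$$

Clip $\ell_j-1$ to $[-\lambda^{-2},\lambda^{-2}]$, subtract its mean over $y\sim\gamma$, and call the result $\psi_j(w,y)$. Then
$$|\psi_j|\le2\lambda^{-2},\qquad\int\psi_j(w,y)\,d\gamma(y)=0.$$
Call a row *typical* if $\ell_j\le(1+1/k)(1+\psi_j)$.

A planted row is typical except with negligible probability. Indeed, $\|w\|^2\le4b$ except with probability $e^{-cb}$. For such $w$, under both laws, $\log\ell_j$ is Gaussian with mean and variance $O(\lambda^{-6})$. Clipping therefore has probability at most $e^{-c\lambda^2}$. The subtracted mean is at most the null probability of clipping, hence at most $1/(4k)$. So an unclipped row is typical.

For $i\in[N]^K$ and $|J|=h$, define
$$F_J(i)=\mathbb E_0\Big[\prod_{j\notin J}\big(1+\psi_j(w,y_{j,i_j})\big)\,\Big|\,w,z,Y_J\Big],\qquad G(i)=\max_{|J|=h}\log^+F_J(i).$$
The *gain* $G_\tau$ of block $\tau$ is $G$ evaluated at the planted indices. It measures how much the outgoing state reveals about the signal, even when $h$ bins are disclosed in full. For fixed data, changing one entry of $i$ changes $G(i)$ by at most $5\lambda^{-2}$.

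Put $H=C_1m\lambda^2$, with $C_1$ fixed in Appendix C. A block *fails* if $G_\tau>H$, or if $\|U_t^\top v_t\|>10h/\sqrt k$ at one of its times.

### C. Two Lemmas and the Proof of Theorem 2

Fix a block $\tau_*$ in phase $p$, and let $I\in[N]^K$ be its planted indices. They describe $a_p$ and $a_{p+1}$. The *window* consists of the blocks of phases $p-1$ and $p$ that precede $\tau_*$. It has at most $2b$ blocks.

We condition throughout on $a_{p-1}$ and on the state at the start of the window. Both are independent of $I$, so $I$ remains uniform. For $p=0$ there is nothing to condition on.

Let $\Pi$ be the list of outgoing states in the window. Define the sub-probability measure
$$\mathbb P^*(\mathcal A)=\mathbb E\Big[\mathbf 1_{\mathcal A}\exp\Big(-\frac1H\max_{\tau\in\text{window}}G_\tau\Big)\Big],\tag{3}$$
where an empty maximum is zero. The weight suppresses histories with a very large gain. Unlike the indicator that no block has failed, it hardly changes when a few entries of $I$ are changed.

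For a law $\nu$ of $I$, write $\nu_j(a)=\nu(I_j=a\mid I_{<j})$. Bin $j$ is *heavy* if $\nu_j(I_j)>64/N$.

**Lemma 1.** *Let $\nu$ be the conditional law of $I$ given $\Pi$ under $\mathbb P^*$. Then*
$$\mathbb P^*(\text{at least }24h^2\text{ bins are heavy})\le6e^{-3h}.$$

*Proof.* See Appendix B. ∎

**Lemma 2.** *Fix any incoming state and any law $\nu$ on $[N]^K$. Generate a block with planted indices $I\sim\nu$. The probability that it fails while fewer than $24h^2$ bins are heavy is at most $e^{-3h}$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* Given $I$, the data of block $\tau_*$ are independent of the window. Their conditional law is therefore the same under $\mathbb P^*$ as under $\mathbb P$. Applying Lemma 2 for each value of $\Pi$ and adding Lemma 1 gives
$$\mathbb P^*(\tau_*\text{ fails})\le7e^{-3h}.$$
If no earlier block has failed, the weight in (3) is at least $1/e$. Hence $\tau_*$ is the first failing block with probability at most $7e^{1-3h}\le e^{-2h}$. Sum over the at most $e^h$ blocks that meet $[1,e^h]$. ∎

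**Remark 1.** OPIT stores $O(nr)$ numbers. At $O(\log n)$ bits per number, Theorem 2 applies to it with $m=O(r\log n)$, for every forgetting factor, thresholding level and initialization independent of the path. The theorem also applies after an abrupt switch to an independent hard path, because the old state can be included in the seed. There is no conflict with the stationary, warm-start theorem of [1].

**Remark 2.** For $r=1$ and $\delta\le c/(k\log n)$, the barrier needs fast drift, a cold start and small memory. Theorem 1 removes it if either of the first two is absent. With enough memory, one can store $Ck\log n$ samples and maximize $d^\top\hat Cd$ over $k$-sparse unit vectors. By (14) below, this yields a warm start with high probability.

## VI. CONCLUSIONS

For a rank-one signal with $k\le n^{1/12}$, a tracker with near-linear memory can follow drift of nearly $1/k$. It can acquire the signal in polynomial time only up to drift $1/k^2$, ignoring logarithmic factors. The lower bound extends to every rank $r\le k$, and no choice of update rule avoids it.

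The threshold is determined up to logarithms, but the delay beyond it is not. Its logarithm lies, up to logarithmic factors, between $(k^2\delta)^{1/12}$ and $k^2\delta$. The lower bound is asymptotic and its exponents have not been optimized. Closing this gap and extending Theorem 1 to higher rank remain open.

## APPENDIX A: THREE TOOLS

The first tool is the classical energy inequality [19].

**Lemma 3.** *Let $V_j\ge0$ be adapted to $(\mathcal H_j)$, with $\mathbb E[\sum_{l\ge j}V_l\mid\mathcal H_j]\le A$ for all $j$. Then $\mathbb P(\sum_jV_j\ge2As)\le2e^{-s}$.*

*Proof.* We have $(\sum V_j)^d\le d!\sum_{j_1\le\dots\le j_d}V_{j_1}\cdots V_{j_d}$. Successive conditioning bounds the expectation by $d!A^d$. Thus $\mathbb E\exp(\sum V_j/2A)\le2$. ∎

**Lemma 4.** *Let $f$ be a law on $\mathbb R^b$ with relative entropy $\mathrm{KL}(f\|\gamma)=D$. Outside a set of $w$ of $\gamma$-measure $2e^{-\lambda}$,*
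$$\Big(\int\psi_j(w,y)\,df(y)\Big)^2\le C\alpha^2\lambda D.$$

*Proof.* Suppose that $S=\{w:\int\psi_j\,df>s\}$ has measure at least $e^{-\lambda}$. Put $\phi(y)=\mathbb E[\psi_j(w,y)\mid w\in S]$. This function has $\gamma$-mean zero. Its derivative along a unit vector $d$ is at most
$$2\,\mathbb E\big[|\langle D_jw,d\rangle|\ \big|\ w\in S\big]\le C\alpha\sqrt\lambda .$$
The Gaussian transport inequality [20] states that $\int\phi\,df-\int\phi\,d\gamma\le\mathrm{Lip}(\phi)\sqrt{2D}$. Hence $s<C\alpha\sqrt{2\lambda D}$. The lower tail is treated in the same way. ∎

**Lemma 5.** *Let the probability measure $\mu$ have density at most $e^A$ with respect to $\gamma$, where $A\ge1$. Put $\Psi(x)=\int e^{\langle w,x\rangle-\|x\|^2/2}d\mu(w)$. There is $Q\succeq0$ with $\operatorname{tr}Q\le CA$ such that*
$$|\Psi(x)-\Psi(x')|^2\le(x-x')^\top Q(x-x')\quad\text{whenever }\|x\|,\|x'\|\le A^{-1/2}.$$

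*Proof.* Let $f$ be the density and $f_d$ its Hermite component of degree $d$. Gaussian hypercontractivity [21] gives
$$\|f_d\|_2^2\le A^d\|f\|_{1+1/A}^2\le e^2A^d.$$
The Hermite generating function gives $\Psi(x)=1+\sum_{d\ge1}\langle T_d,x^{\otimes d}\rangle$, for symmetric tensors with $\|T_d\|_F^2=\|f_d\|_2^2/d!$. On the stated ball, Cauchy–Schwarz yields
$$\langle\nabla\Psi(x),y\rangle^2\le\sum_{d\ge1}2^dd^2A^{1-d}\|T_d(y,\cdot)\|_F^2=:y^\top Qy .$$
The trace of $Q$ is at most $e^2A\sum_d2^dd^2/d!$. Integrate along the segment from $x$ to $x'$. ∎

## APPENDIX B: PROOF OF LEMMA 1

**Step 1: Reduction to changes of one index.** Let $p^*(i,\pi)=\mathbb P^*(I=i,\Pi=\pi)$. Write $i^{j\to a}$ for $i$ with its $j$th entry replaced by $a$. Call $j$ *peaked* at $(i,\pi)$ if
$$p^*(i,\pi)>\frac{32}N\sum_ap^*(i^{j\to a},\pi).$$
Let $\mathcal B$ be the event that at least $h$ bins are peaked at $(I,\Pi)$. Steps 2–6 prove
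$$\mathbb P^*(\mathcal B)\le e^{-3h}.\tag{4}$$

We first deduce the lemma. Summing the definition over $i_{>j}$ gives
$$\nu(I_j=a,\ j\text{ not peaked}\mid I_{<j})\le32/N.$$
So a heavy bin has $\nu(j\text{ peaked}\mid I_{\le j})\ge1/2$. By Doob's inequality and (4), we have $\nu(\mathcal B\mid I_{\le j})\le1/4$ for all $j$, outside a set of $\mathbb P^*$-measure $4e^{-3h}$. Outside that set, each heavy bin satisfies
$$V_j:=\nu(j\text{ peaked},\ \mathcal B^c\mid I_{\le j})\ge1/4.$$
Lemma 3 applies with $A=h$. It gives $\sum V_j<6h^2$ outside a further set of measure $2e^{-3h}$, which proves the lemma.

**Step 2: Side information.** Fix $J$ with $|J|=h$, and let $I'$ be an independent uniform copy of $I$. Let $G_\tau^\circ$ be the gain recomputed on the same data with $I_J$ replaced by $(1,\dots,1)$. Then $|G_\tau^\circ-G_\tau|\le1$. Also $\log F_J\le G_\tau^\circ$, because $F_J$ does not involve the indices in $J$.

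Let $\zeta$ be an independent exponential variable of mean $H$. Set $\chi_\tau=1$ if $G_\tau^\circ\le\zeta$ and all planted rows outside $J$ are typical, and $\chi_\tau=0$ otherwise. Consider the enlarged observations
$$O_\tau=(Y_J^\tau,z_\tau,\chi_\tau).$$
Given $\zeta$ and $I_{J^c}$, the rule that computes them from the data does not involve $I_J$.

Suppose that the indices $a\in[N]^J$ are planted in block $\tau$ in place of $I_J$. Condition on the past. On $\{\chi_\tau=1\}$, the density of $(Y_J,z)$ with respect to its null law is
$$L(a)=\int g(w)e^{\langle w,x(a)\rangle}d\gamma(w),\qquad x(a)=\sum_{j\in J}D_jy_{j,a_j},$$
where
$$g(w)=e^{-\sum_{j\in J}\|D_jw\|^2/2}\ \mathbb E_0\Big[\chi_\tau\prod_{j\notin J}\ell_j\,\Big|\,w,z,Y_J\Big]\le e^{\zeta+1}.$$
The bound follows from typicality and from $F_J\le e^\zeta$ on $\{\chi_\tau=1\}$. The function $g$ does not depend on $a$. In phase $p-1$, a bin occupied by $a_{p-1}$ uses its known index in place of $a_j$, so changing $a_j$ there has no effect.

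Call $Y_J$ *regular* if the following two conditions hold.

- For all $a\in[N]^J$, we have $\big|\|x(a)\|^2-\sum_{j\in J}\operatorname{tr}D_j^2\big|\le Ch\alpha^2\sqrt{b\lambda}$.
- Any $b$ rows from one bin of $J$ satisfy $\|\sum yy^\top\|\le16b\log n$.

Under $\mathbb P_0$, irregularity is negligible. For the first condition, use the Gaussian quadratic-form tail bound and a union bound over $N^h$ choices. For the second, a $b\times b$ Gaussian matrix has norm above $2\sqrt b+2\sqrt{b\log n}$ with probability at most $n^{-2b}$, and each bin offers at most $n^b$ choices. Irregularity is also negligible under $\mathbb P$, because the likelihood ratio of $(w,Y_J)$ is at most $2e$ when its planted rows are typical.

Call a block *good* if $\zeta+1\le\lambda H$, $\chi_\tau=1$, $Y_J$ is regular, and $\int g\,d\gamma\ge e^{-3\lambda H}$. If only the last condition fails, then $\|x(a)\|\le1$, and Cauchy–Schwarz gives
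$$L(a)\le\Big(\int g^2d\gamma\Big)^{1/2}e^{\|x(a)\|^2}\le e^{1-\lambda H}.$$
That case therefore has negligible probability. So does the case $\zeta+1>\lambda H$.

Let $\mathcal G$ be the event that all window blocks are good. It is determined by $\zeta$, $I_{J^c}$ and the $O_\tau$. It is contained in $\{\max G_\tau^\circ\le\zeta\}$ and differs from it by a negligible event. Averaging the indicator of $\{\max G_\tau^\circ\le\zeta\}$ over $\zeta$ gives the weight in (3) up to a factor of two. Hence, for every event $\mathcal A$ determined by $(I,I',\Pi)$,
$$\tfrac12\mathbb P(\mathcal A\cap\mathcal G)\le\mathbb P^*(\mathcal A)\le2\mathbb P(\mathcal A\cap\mathcal G)+\mathrm{negl}.\tag{5}$$

**Step 3: A good block singles out few rows.** In a good block, apply Lemma 5 to $d\mu\propto g\,d\gamma$ with $A=4\lambda H$. This gives $Q$ with $\operatorname{tr}Q\le Cm\lambda^3$. Call an index $a$ *special* for $(j,\tau)$ if
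$$y_{j,a}^\top D_jQD_jy_{j,a}>16\alpha^2\log n\,\operatorname{tr}Q .$$
By the second regularity condition, each bin has fewer than $b$ special indices. In a block that is not good, declare no index special.

For $a,a'\in[N]^J$, write $x=x(a)$ and $x'=x(a')$. Then
$$\frac{L(a')}{L(a)}=e^{(\|x'\|^2-\|x\|^2)/2}\,\frac{\Psi(x')}{\Psi(x)} .$$
Regularity and (2) give $\big|\|x'\|^2-\|x\|^2\big|\le\alpha$ and $A\|x\|^2\le Ch/\lambda^3=o(\lambda^{-2})$, and likewise for $x'$. Since $\Psi(0)=1$, Lemma 5 yields
$$|L(a')/L(a)-1|\le1/(2\lambda).\tag{6}$$
Call the change from $a$ to $a'$ *ordinary* if neither value is special in any bin where the two differ. For an ordinary change, Lemma 5 gives the stronger bound
$$|L(a')/L(a)-1|^2\le Ch^2\alpha^2m\lambda^3\log n\le\frac C{b\lambda\log^3n}.\tag{7}$$

**Step 4: Accumulation over the window.** A *schedule* is a sequence $a^\tau\in[N]^J$ determined by $(I,I')$. Let $R$ be the likelihood ratio of all the $O_\tau$ when $a^\tau$ is planted in block $\tau$, relative to planting $I_J$ throughout. We claim that, for each schedule, outside a negligible event,
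$$\mathcal G\text{ holds and }I_J\to a^\tau\text{ is ordinary in all but at most }h\text{ blocks}\ \Longrightarrow\ R\ge\tfrac12.\tag{8}$$

Condition on $I,I',\zeta$. Then $R=\prod_\tau r_\tau$ with $r_\tau=\mathbb E[\rho_\tau\mid O_{\le\tau}]$, where $\rho_\tau$ is the likelihood ratio of the full block $(w,Y)$. Under the schedule, given $\|w\|^2\le4b$, the variable $\log\rho_\tau$ is Gaussian with mean and variance $O(h\lambda^{-6})$. So $\rho_\tau>1+1/(2\lambda)$ has negligible probability under the schedule. This probability bounds $\mathbb E(\rho_\tau-1-1/(2\lambda))_+$.

Let $X_\tau$ be $r_\tau-1$ clipped to $[-1/(2\lambda),1/(2\lambda)]$. Jensen's inequality and $\mathbb E[r_\tau\mid O_{<\tau}]=1$ now give $\mathbb E[X_\tau\mid O_{<\tau}]\ge-\mathrm{negl}$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,
$$\mathbb E\exp\Big(-\lambda\sum X_\tau-\lambda^2\sum X_\tau^2\Big)\le2.$$
Except with probability $2e^{-\lambda/4}$, we therefore have $\sum X_\tau\ge-1/4-\lambda\sum X_\tau^2$.

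Under the hypothesis of (8), the bounds (6) and (7) show that $X_\tau=r_\tau-1$ and
$$\sum X_\tau^2\le\frac h{4\lambda^2}+\frac C{\lambda\log^3n}=o(1/\lambda).$$
Thus $\log R\ge\sum(X_\tau-X_\tau^2)\ge-1/4-o(1)$, which proves (8).

**Step 5: Few planted indices are ever special.** Call $j\in J$ *clean* if neither $I_j$ nor $I_j'$ is special in any window block. We claim that
$$\mathbb P(\mathcal G,\ \text{fewer than }h/2\text{ bins of }J\text{ are clean})\le3\cdot2^hk^{-2h}+\mathrm{negl}.\tag{9}$$
Put $d=\lceil h/4\rceil$. Since $I'$ is independent of the data, the probability that $d$ of the indices $I_j'$ are ever special is at most $2^h(2b^2/N)^d$.

Otherwise, the event in (9) provides a set $J'\subset J$ of size $d$ and times $\tau_j$ with the following property. For each $j\in J'$, the index $I_j$ is first special at $\tau_j$, and $I_j'$ is never special. There are at most $2^h(2b)^d$ such patterns. Fix one.

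Use the schedule that plants $I_j'$ for $j\in J'$ and $\tau\le\tau_j$, and plants $I_j$ in every other case. On the pattern, the change is ordinary except at the times $\tau_j$. By (8), the probability of the pattern together with $\mathcal G$ is at most twice its probability under the schedule, plus a negligible term.

Under the schedule, $I_j$ is uniform and independent of the collection formed by $\zeta$, all other indices and $O_{\le\tau_j}$. Given these, it is special at $\tau_j$ with probability at most $b/N$. Removing the bins in decreasing order of $\tau_j$ bounds the probability of the pattern by $(b/N)^d$. Summing over patterns and using $2b^2/N\le k^{-8}$ proves (9).

**Step 6: Proof of (4).** Let $E$ be the set of pairs $(i,\pi)$ at which every $j\in J$ is peaked. Define
$$\mathcal E=\{(I,\Pi)\in E\},\qquad\mathcal E_j=\{(I^{j\to I_j'},\Pi)\in E\}.$$
Summing the definition of a peaked bin over $E$ gives $\mathbb P^*(\mathcal E)\ge32\,\mathbb P^*(\mathcal E_j)$ for each $j\in J$.

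Let $R_j$ be the likelihood ratio of the schedule that replaces $I_j$ by $I_j'$ throughout. Exchanging these two indices gives
$$\mathbb P(\mathcal E_j\cap\mathcal G)=\mathbb E[R_j\mathbf 1_{\mathcal E\cap\mathcal G}].$$
By (8) and (9), we have $h^{-1}\sum_jR_j\ge1/4$ on $\mathcal G$, outside an event of probability $\epsilon=3\cdot2^hk^{-2h}+\mathrm{negl}$. Averaging over $j$ and using both sides of (5),
$$\mathbb P^*(\mathcal E)\ge4\big(\mathbb P(\mathcal E\cap\mathcal G)-\epsilon\big)\ge2\mathbb P^*(\mathcal E)-4\epsilon-\mathrm{negl}.$$
Hence $\mathbb P^*(\mathcal E)\le4\epsilon+\mathrm{negl}$. A union bound over the at most $k^h$ sets $J$ gives
$$\mathbb P^*(\mathcal B)\le12(2/k)^h+\mathrm{negl}\le e^{-3h}.\qquad∎$$

## APPENDIX C: PROOF OF LEMMA 2

Extend $\mathbb P_0$ by drawing $I\sim\nu$ independently of $(w,Y)$. Fix $J$ with $|J|=h$. Put $\varepsilon_j(a)=1$ if $j\notin J$ and $\nu_j(a)\le64/N$, and $\varepsilon_j(a)=0$ otherwise. Abbreviate $\psi_j(w,y_{j,a})$ to $\psi_j(a)$, and set
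$$\Lambda=\prod_j\big(1+\varepsilon_j(I_j)\psi_j(I_j)\big),\qquad d\bar{\mathbb P}=\Lambda\,d\mathbb P_0,\qquad\bar F=\mathbb E_0[\Lambda\mid I,w,z,Y_J].$$
The measure $\bar{\mathbb P}$ is a probability law.

If fewer than $24h^2$ bins are heavy, at most $25h^2$ factors have been omitted from $\Lambda$, each within $2\lambda^{-2}$ of one. Then $F_J(I)\le2\bar F$. If the planted rows are also typical, the true likelihood ratio is at most $2e\Lambda$. It therefore suffices to bound the relevant events under $\bar{\mathbb P}$.

**Step 1: The data do not reveal $w$.** Let $\mathcal R$ be the event, determined by $(w,Y)$, that
$$\sum_a\nu_j(a)\varepsilon_j(a)\psi_j(a)\le1/k\quad\text{for every }j\text{ and every prefix }i_{<j}.$$
The squared weights in this sum add up to at most $64/N$. Hoeffding's inequality and (A1) give
$$\mathbb P_0(\mathcal R^c)\le KN^Ke^{-N/(128k^2)}\le e^{-k^2}.$$
Since $\Lambda\le e^k$, the probability $\bar{\mathbb P}(\mathcal R^c)$ is negligible too. On $\mathcal R$, summing over $i_K,\dots,i_1$ in turn gives $\sum_i\nu(i)\Lambda\le(1+1/k)^K\le e$. Thus every event $\mathcal A$ determined by $(w,Y)$ satisfies
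$$\bar{\mathbb P}(\mathcal A)\le e\,\mathbb P_0(\mathcal A)+\mathrm{negl}.\tag{10}$$

**Step 2: The outputs miss the support.** Let $S$ be the set of coordinates at which some output $U_t$ of the block has a row of norm at least $1/k$. It is a function of $Y$, and $|S|\le brk^2\le k^4$. Let $Z$ count the bins with $\varepsilon_j(I_j)=1$ whose planted coordinate lies in $S$.

Insert the factor $k^Z$ into the summation of Step 1. On $\mathcal R$, each successive sum is at most $1+1/k+128k^5/N\le1+2/k$. Hence
$$\bar{\mathbb P}(Z\ge3h)\le e^2k^{-3h}+\mathrm{negl}.\tag{11}$$
If $Z<3h$ and fewer than $24h^2$ bins are heavy, then $S$ contains at most $25h^2$ planted coordinates. For every $t$ in the block it follows that
$$\|U_t^\top v_t\|\le\sqrt{50h^2/K}+\|v_t\|_1/k\le10h/\sqrt k.$$

**Step 3: The memory budget.** Let $\mathcal H_j$ be generated by $(z,Y_J,Y_{<j})$. For $j\notin J$, let $\Delta_j$ be the relative entropy of the null conditional law of $Y_j$ given $\mathcal H_j$ with respect to $\gamma^{\otimes N}$, and put
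$$c_j(a)=\mathbb E_0[\psi_j(a)\mid w,\mathcal H_j].$$
For $j\in J$, set both quantities to zero.

Let $p_j=\mathbb P_0(z\mid Y_J,Y_{\le j})$, evaluated at the realized state, so that $p_K=1$. Bayes' rule gives $\Delta_j=\mathbb E_0[\log(p_j/p_{j-1})\mid\mathcal H_j]$. Therefore
$$\mathbb E_0\Big[\sum_{l\ge j}\Delta_l\,\Big|\,\mathcal H_j\Big]=\log(1/p_{j-1}).$$
Since $z$ takes at most $2^M$ values, $\mathbb P_0(\min_jp_j<e^{-2M})\le Ke^{-M}$. Apply Lemma 3 to $\Delta_j\mathbf 1\{\min_{l<j}p_l\ge e^{-2M}\}$ with $A=2M$. It gives $\sum_j\Delta_j\le4M\lambda$ outside a negligible event.

Relative entropy with respect to a product measure is superadditive. The relative entropies of the individual rows in bin $j$ therefore sum to at most $\Delta_j$. Under $\mathbb P_0$, the vector $w$ is independent of $Y$, so Lemma 4 applies to the conditional law of each row. Outside a negligible event,
$$\frac1N\sum_{j,a}c_j(a)^2\le\frac{C\alpha^2\lambda^2M}N\le Cm\lambda^2.\tag{12}$$
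Also outside a negligible event, Markov's inequality gives, for every $j$ and every prefix,
$$\sum_a\nu_j(a)\varepsilon_j(a)c_j(a)\le\frac1k+\mathbb P_0(\mathcal R^c\mid w,\mathcal H_j)\le\frac2k.\tag{13}$$
Both statements concern only $(w,Y)$. By (10), their failure is negligible under $\bar{\mathbb P}$ as well.

**Step 4: Two martingales.** Define
$$\Gamma=\prod_j\big(1+\varepsilon_j(I_j)c_j(I_j)\big),\qquad q_j=\sum_a\nu_j(a)\big(1+\varepsilon_j(a)c_j(a)\big)^2 .$$
When (12) and (13) hold, $\prod_jq_j\le e^{Cm\lambda^2}$.

Under $\mathbb P_0$, condition on $(w,z,Y_J)$ and reveal the pairs $(I_j,Y_j)$ in order. The $j$th factor of $\Lambda\Gamma$ has conditional mean $q_j$. Hence $\bar{\mathbb E}[\Gamma/\prod_jq_j]=1$. By Markov's inequality, $\Gamma\le e^s$ with $s=Cm\lambda^2+\lambda$, outside a $\bar{\mathbb P}$-negligible event.

Next condition on $(I,w,z,Y_J)$ and reveal only the $Y_j$. Each factor of $\Lambda/\Gamma$ has conditional mean one, so $\mathbb E_0[\Lambda/\Gamma\mid I,w,z,Y_J]=1$. Since $\mathbb E_0\bar F=1$,
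$$\bar{\mathbb P}(\bar F>e^{s+\lambda},\ \Gamma\le e^s)\le e^s\,\mathbb E_0\Big[\frac\Lambda\Gamma\mathbf 1\{\bar F>e^{s+\lambda}\}\Big]=e^s\,\mathbb P_0(\bar F>e^{s+\lambda})\le e^{-\lambda}.$$

Choose $C_1$ so that $H\ge s+\lambda+\log2$. Return to the true law and take a union bound over $J$. The event that the gain exceeds $H$ while fewer than $24h^2$ bins are heavy is then negligible. Together with (11), the probability in the lemma is at most $2e^3k^{-3h}+\mathrm{negl}\le e^{-3h}$. ∎

## APPENDIX D: PROOF OF THEOREM 1

Choose $c_1$ small, then $C_2$ large, then $c$ small. In particular, $q\le k$ and $k\log n\le W_1\le W$.

**One block.** Consider a block of length $L\ge k\log n$. Bernstein's inequality and a net over sparse vectors show that, with probability at least $1-n^{-5k}$,
$$|d^\top(\hat C-\mathbb E\hat C)d'|\le\xi_L:=C\sqrt{k\log n/L}$$
for all $2k$-sparse unit vectors $d,d'$. Rounding to $O(\log n)$ bits adds an error $n^{-C}$, which we absorb in $\xi_L$. Overflow is absorbed in the failure probability.

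Suppose that $v$ is a $k$-sparse unit vector with $\|v_t-v\|\le\Delta$ throughout the block. On the event above, every $k$-sparse unit vector $d$ satisfies
$$\big|d^\top\hat Cd-1-\sigma^2\langle v,d\rangle^2\big|\le2\sigma^2\Delta+\xi_L.\tag{14}$$
Let $\beta$ and $\beta_+$ be the block averages of $\langle v_t,d\rangle$ and $|\langle v_t,d\rangle|$. Then $(\mathbb E\hat C-I)d$ is within $\sigma^2\Delta\beta_+$ of $\sigma^2\beta v$. Thresholding a perturbed $k$-sparse vector has error at most twice the norm of the perturbation on the union of the two supports. Therefore
$$\sin\theta(v,\mathrm{Step}(d))\le\frac{2(\Delta\beta_++\xi_L/\sigma^2)}{|\beta|}.\tag{15}$$

**A useful guess exists.** In a round, let $v$ be the final signal vector, so that we may take $\Delta=2c_1$. Let $\bar v$ and $\bar v_+$ be the averages of $v_t$ and of its entrywise absolute value over the first block. Obtain $f$ from $\bar v$ by deleting the entries with $\bar v_{+,i}>2|\bar v_i|$. The deleted part has norm at most $\|\bar v_+-|\bar v|\|\le2\Delta$. Hence $\|f\|\ge1/2$ and $\|f\|_1\le\sqrt k$.

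We use Maurey's sampling argument. Let $X$ be a sum of $q$ independent vectors, each equal to $\mathrm{sign}(f_i)e_i$ with probability $|f_i|/\|f\|_1$. Then
$$\mathbb E\langle f,X\rangle=\frac{q\|f\|^2}{\|f\|_1},\qquad\mathbb E\|X\|^2\le q+\frac{q^2\|f\|^2}{\|f\|_1^2}.$$
So some realization $g=X/\|X\|$ has $\beta=\langle f,g\rangle\ge\frac15\sqrt{q/k}$. By the choice of $f$, it also has $\beta_+\le2\beta$. The algorithm draws this guess with probability at least $\pi_0=(2n)^{-q}$, independently of the past.

**Acquisition and retention.** Call $u$ *locked* at a round boundary if its squared inner product with the current signal is at least $3/4$. A locked vector has $\beta_+=|\beta|\ge1/2$ on any block within the next $3W$ samples.

If $u$ is locked or the useful guess is drawn, (15) gives a candidate whose sine error is at most $1/10$. By (14), the winner of the round is then locked. The probability $\epsilon_s$ of being unlocked after $s$ rounds thus satisfies
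$$\epsilon_{s+1}\le(1-\pi_0)\epsilon_s+2n^{-5k},\qquad\text{so}\qquad\epsilon_s\le\epsilon_0e^{-\pi_0s}+2n^{-3k}.$$
This is at most $3n^{-3k}$ for all $s$ if $\epsilon_0=0$. In any case, it is at most $3n^{-3k}$ once $s\ge3k\log n/\pi_0$, which takes at most $\exp(Ck^2\delta\log^2n)$ samples.

Finally, apply (15) to an output block started from a locked vector, with $v=v_t$ at the reporting time and $\Delta=2\delta W_1$. The error is at most
$$4\delta W_1+4\xi_{W_1}/\sigma^2\le C(k\delta\log n)^{1/3},$$
and the total failure probability is at most $3n^{-3k}+n^{-5k}\le n^{-k}$. ∎
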